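# THE OPTIMAL KERNEL FOR STONE'S CONDITION IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Spiegelman and Sacks bounded the constant in Stone's consistency condition for window estimates by a covering number. We ask which kernel makes this constant smallest. Among bounded, integrable, nonnegative kernels $K$ on $R^d$, with $K(0)$ added to the denominator of the weights, the least distribution-free constant is exactly $(4/3)^{d/2}$. Up to null sets, only centered Gaussian kernels attain it. No such kernel improves this order in the corresponding $r$th moment inequality, $1\le r<\infty$. For $r>1$ the Gaussian estimate keeps this order even when its bandwidth depends arbitrarily on the data and on the point of estimation.

*Key words and phrases.* Kernel regression, universal consistency, Young's inequality, maximal inequality.

**1. Introduction.** Let $(\theta,X),(\theta_1,X_1),\dots,(\theta_n,X_n)$ be independent and identically distributed in $R\times R^d$. A local averaging estimate of $E[\theta|X]$ has the form $\delta_n=\sum_1^n W_{ni}\theta_i$, where the weights are nonnegative functions of $X,X_1,\dots,X_n$ whose sum is at most 1. The central condition in the consistency theorem of Stone (1977) is

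$$E\Big[\sum_1^n W_{ni}\,g(X_i)\Big]\le C_1\,Eg(X)\qquad\text{for all Borel } g\ge0. \tag{1.1}$$

The constant $C_1$ measures how much the estimate can magnify an error in the responses. If $f(X_i)$ is added to each $\theta_i$, then by Jensen's inequality the change in $\delta_n$ has $r$th absolute moment at most $C_1E|f(X)|^r$, for every $r\ge1$.

Spiegelman and Sacks (1980) verified (1.1) for window weights. Their Lemma 2 gives a value of $C_1$ which depends on the shape of the window but not on the bandwidth or on the distribution of $X$, and their closing remark passes from windows to kernels. Each kernel thus has a best distribution-free constant, and one may ask which kernel has the smallest.

By a *kernel* we mean a bounded Borel function $K\ge0$ on $R^d$ with $0<\int K\,dx<\infty$. Neither symmetry nor continuity is assumed. For $b_n>0$ put

$$K_{ni}=K\Big(\frac{X-X_i}{b_n}\Big),\qquad K_n^*=K(0)+\sum_1^nK_{nj},\qquad W_{ni}=K_{ni}/K_n^*, \tag{1.2}$$

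and let

$$\gamma_d=(4/3)^{d/2}.$$

We show that no kernel satisfies (1.1), for all $n$ and all distributions, with $C_1<\gamma_d$. Centered Gaussian kernels achieve $C_1=\gamma_d$, and up to null sets no others do (Theorem 1 in Section 2). Among the compactly supported kernels of Spiegelman and Sacks, $\gamma_d$ is the infimum and is not attained.

For squared error one might hope to do better by avoiding Jensen's inequality. Theorem 2 rules this out, apart from a factor independent of $d$. For every kernel and all large $n$ there is a distribution under which responses equal to 1 on a set of probability $\varepsilon$, and 0 elsewhere, push the estimate above $\frac12$ with probability at least $\gamma_d\varepsilon/50$. In the other direction, Theorem 3 shows that the supremum of the Gaussian estimate over *all* bandwidths satisfies a weak type inequality, and moment inequalities for $r>1$, with constants of the same order $\gamma_d$. Our upper bounds use the term $K(0)$ in (1.2). The lower bounds hold with or without it.

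Finite constants for general classes of kernels come from covering arguments; see Devroye and Wagner (1980) and Devroye and Krzyżak (1989). The closest sharp results known to us are those of Aldaz (2018, 2019). He showed that for the ball of a norm the best constant in the Spiegelman–Sacks lemma is a strict kissing number, and that the same number is the best weak type constant for the supremum over radii. It is $2^d$ for the cube. For the Euclidean ball it is 2, 5 and 12 when $d=1,2,3$, where $\gamma_d$ is about 1.15, 1.33 and 1.54. For large $d$ it is at least a constant multiple of $d^{3/2}\gamma_d$, as Aldaz deduces from Jenssen, Joos and Perkins (2018). In high dimension, therefore, a Gaussian kernel with free bandwidth has a smaller weak type constant than a Euclidean window with fixed radius.

Several of our tools are borrowed. Arias-de-Reyna, Ball and Villa (1998) used the sharp form of Young's inequality to show that two uniform points of a unit ball are within distance 1 with probability at most $1/\gamma_d$. This contains the lower bound of Theorem 1 for norm windows, and we use their idea for general kernels. Gluskin and Milman (2004) studied such probabilities by rearrangement, as we do in Lemma 3. Lemma 2 is a kernel form of the weighted Motzkin–Straus theorem (Gibbons, Hearn, Pardalos and Ramana (1997); see also Leinster and Meckes (2016)). Lemma 4(a) is an inequality of the type used by Sidel'nikov (1974), and the symmetrization in Lemma 1 is Stone's. What is new, as far as we know, is the exact Gaussian constant, its optimality among all kernels, and Theorems 2 and 3.

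The quantity to be minimized is the following.

DEFINITION. For a kernel $K$ and a finite measure $\mu$ write $K*\mu(x)=\int K(x-z)\mu(dz)$. The *Stone constant* of $K$ is

$$S(K)=\sup_\mu\int\frac{K(x)}{K*\mu(x)}\,\mu(dx),$$

the supremum being over probability measures on $R^d$. Here and below $0/0=0$, and $a/0=\infty$ for $a>0$.

When $K$ is the indicator of a unit ball, this is the supremum in Lemma 2 of Spiegelman and Sacks, since their center and radius can be absorbed into $\mu$. For the same reason $S(K)$ is unchanged when $K(x)$ is replaced by $cK(Lx)$, with $c>0$ and $L$ an invertible matrix.

**2. Results.** We write $|x|$ for the Euclidean norm and put

$$G(x)=e^{-|x|^2/2},\qquad \mathcal E_K(\nu)=\iint K(x-z)\,\nu(dx)\nu(dz).$$

In the lower bounds we allow any denominator $K_n^*$ such that, for a fixed constant $\kappa$,

$$\sum_1^nK_{nj}\le K_n^*\le\kappa+\sum_1^nK_{nj}. \tag{2.1}$$

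This includes (1.2), the plain sum, and the choice $\max(1,\sum K_{nj})$ of Spiegelman and Sacks. Lemmas 1 and 2 prepare for Theorem 1, Lemma 3 for Theorem 2, and Lemmas 4 and 5 for Theorem 3.

LEMMA 1. (a) *The weights* (1.2) *satisfy* (1.1) *with $C_1=S(K)$, for every $n$, every $b_n$ and every distribution of $X$.*

(b) *Let $\{b_n\}$ be any positive sequence and let $K_n^*$ satisfy* (2.1). *If* (1.1) *holds for all $n$ and all distributions of $X$, then $C_1\ge S(K)$.*

PROOF. (a) Put $X_0=X$ and $k_{li}=K((X_l-X_i)/b_n)$ for $0\le l,i\le n$. Then $K_n^*=\sum_{j=0}^nk_{0j}$. Adding a term for $i=0$ and using exchangeability, we bound the left side of (1.1) by

$$E\sum_{i=0}^n\frac{k_{0i}\,g(X_i)}{\sum_jk_{0j}}=\frac1{n+1}E\sum_{i=0}^ng(X_i)\sum_{l=0}^n\frac{k_{li}}{\sum_jk_{lj}}.$$

The sum over $l$ is the integral in the definition of $S(K)$, with $\mu$ the empirical distribution of the points $(X_l-X_i)/b_n$, $0\le l\le n$. It is therefore at most $S(K)$.

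(b) Let $\mu_0$ be a probability measure and $0<\varepsilon<1$. Let $\mu$ be $(1-\varepsilon)\mu_0$ plus a mass $\varepsilon$ at the origin, so that $K*\mu=(1-\varepsilon)K*\mu_0+\varepsilon K$. Take $Z,Z_1,Z_2,\dots$ independent with law $\mu$. At stage $n$ set $X=b_nZ$ and $X_i=b_nZ_i$, and let $g$ be the indicator of $\{0\}$. Then $K_{ni}=K(Z-Z_i)$. By (2.1) and the strong law,

$$\sum_1^nW_{ni}\,g(X_i)\to\frac{\mu\{0\}K(Z)}{K*\mu(Z)}\qquad\text{a.s.} \tag{2.2}$$

(If $K*\mu(Z)=0$, then $K(Z)=0$ and both sides vanish.) Since $Eg(X)=\mu\{0\}$, bounded convergence gives

$$C_1\ge\int\frac{K}{K*\mu}\,d\mu\ge\int\frac{K}{K*\mu_0+\varepsilon K/(1-\varepsilon)}\,d\mu_0.$$

Let $\varepsilon\downarrow0$, use monotone convergence, and take the supremum over $\mu_0$. ∎

LEMMA 2. *Let $B<\infty$. If $S(K)\le B$, then*

$$\Big(\int K^{1/2}d\nu\Big)^2\le B\,\mathcal E_K(\nu)\qquad\text{for all finite measures }\nu\ge0. \tag{2.3}$$

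*Conversely, if $K$ is even and* (2.3) *holds, then $S(K)\le B$.*

PROOF. If $S(K)\le B$, then $K*\nu>0$ at $\nu$-almost every point where $K>0$, and the Cauchy–Schwarz inequality gives

$$\Big(\int K^{1/2}d\nu\Big)^2\le\int\frac{K}{K*\nu}\,d\nu\int K*\nu\,d\nu\le B\,\mathcal E_K(\nu).$$

For the converse, fix $\mu$ and $\varepsilon>0$. Put $\varphi=K^{1/2}/(K*\mu+\varepsilon)$ and $d\nu=\varphi\,d\mu$, and let

$$T=\int K^{1/2}d\nu=\int\frac K{K*\mu+\varepsilon}\,d\mu<\infty.$$

Since $K$ is even and $2\varphi(x)\varphi(z)\le\varphi(x)^2+\varphi(z)^2$,

$$\mathcal E_K(\nu)\le\int\varphi^2\,(K*\mu)\,d\mu\le T.$$

Now (2.3) yields $T^2\le BT$. Hence $T\le B$, and we let $\varepsilon\downarrow0$. ∎

LEMMA 3. *For every kernel $K$ there is a $t>0$ such that $\{K>t\}$ has finite positive volume and the uniform distribution $\mu_0$ on this set satisfies $\mathcal E_K(\mu_0)\le12t/\gamma_d$.*

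PROOF. Let $V(s)$ be the volume of $\{K>s\}$. The function $s^{3/2}V(s)$ is bounded by $\int K^{3/2}$ and is not identically zero. Choose $t$ at which it is at least half its supremum, so that $V(s)/V(t)\le2(t/s)^{3/2}$ for all $s>0$.

Let $Y,Y'$ be independent with law $\mu_0$, and let $U,U'$ be independent and uniform on the Euclidean unit ball. Riesz's rearrangement inequality (Lieb and Loss (2001), Theorem 3.7) says that $\iint I_{D_1}(x)I_{D_2}(x-z)I_{D_3}(z)\,dx\,dz$ does not decrease when the three sets are replaced by centered balls of the same volumes. Consequently

$$\begin{aligned}\mathcal E_K(\mu_0)&=\int_0^\infty P[K(Y-Y')>s]\,ds\\&\le\int_0^\infty P\big[\,|U-U'|^d\le2(t/s)^{3/2}\big]\,ds=2^{2/3}\,t\,E|U-U'|^{-2d/3}.\end{aligned} \tag{2.4}$$

Let $U_1$ be the first coordinate of $U$. Two unit balls whose centers are at distance $r$ share a fraction $P[2|U_1|>r]$ of their volume. So $|U-U'|$ has density $d\cdot r^{d-1}P[2|U_1|>r]$. Also $U_1^2$ has the beta distribution with parameters $\frac12$ and $\frac{d+1}2$. Therefore

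$$E|U-U'|^{-2d/3}=3E|2U_1|^{d/3}=3\cdot2^{d/3}\,\frac{\Gamma(\frac d6+\frac12)\,\Gamma(\frac d2+1)}{\sqrt\pi\;\Gamma(\frac{2d}3+1)}.$$

Use $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ and Stirling's bounds

$$1\le\frac{\Gamma(x)}{\sqrt{2\pi/x}\,(x/e)^x}\le e^{1/(12x)},\qquad x>0. \tag{2.5}$$

They show that the last expectation is at most $3\sqrt{3/2}\;e^{2/(3d)}(\sqrt3/2)^d<7.5/\gamma_d$. Since $2^{2/3}\cdot7.5<12$, the lemma follows from (2.4). ∎

LEMMA 4. *For integers $m\ge0$ let*

$$a_m=\Big(\frac34\Big)^m\prod_{j=0}^{m-1}\frac{d+j}{d/2+j}.$$

(a) *For unit vectors $\omega_1,\dots,\omega_N$ in $R^d$ and numbers $p_i\ge0$,*

$$\sum_{i,j}p_ip_j\big[\tfrac23(1+\omega_i\cdot\omega_j)\big]^m\ge\Big(\sum_ip_i\Big)^2\Big/a_m.$$

(b) $a_m\le2\gamma_d\exp\{-(\sqrt m-\sqrt d)^2/12\}$.

PROOF. (a) Regard the $\omega_i$ as points of the unit sphere of $R^{d+1}$, and let $\sigma$ be the uniform distribution on that sphere. The function $\psi(\omega,\omega')=[\frac23(1+\omega\cdot\omega')]^m$ is positive semidefinite, being a nonnegative combination of powers of the inner product. If $\omega'$ has law $\sigma$, then $(1+\omega\cdot\omega')/2$ is beta with parameters $d/2,d/2$. Hence $\int\psi(\omega,\omega')\sigma(d\omega')=1/a_m$ for every $\omega$.

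Let $\tau$ be the signed measure obtained by placing masses $p_i$ at $\omega_i$ and subtracting $(\sum p_i)\sigma$. The inequality $\iint\psi\,d\tau\,d\tau\ge0$ is the assertion.

(b) By (2.5),

$$a_d=\Big(\frac34\Big)^d\frac{\Gamma(2d)\,\Gamma(d/2)}{\Gamma(d)\,\Gamma(3d/2)}\le\sqrt{3/2}\;e^{5/24}\,\gamma_d.$$

Next, $a_{j+1}/a_j=(3d+3j)/(2d+4j)$. Using $1-x\le e^{-x}$ we get

$$\frac{a_j}{a_{j+1}}\le e^{-(d-j)/(6d)}\quad(j<d),\qquad\frac{a_{j+1}}{a_j}\le e^{-(j-d)/(6m)}\quad(d\le j<m).$$

Multiplying these inequalities gives, for every $m$,

$$a_m\le e^{1/12}\,a_d\exp\Big\{-\frac{(m-d)^2}{12\max(m,d)}\Big\}.$$

Finally $(m-d)^2/\max(m,d)\ge(\sqrt m-\sqrt d)^2$ and $\sqrt{3/2}\,e^{7/24}<2$. ∎

The next lemma is an analogue of Besicovitch's covering theorem, with weighted Gaussian functions in place of balls.

LEMMA 5. *There is an absolute constant $A$ with the following property. Let $x_1,\dots,x_N\in R^d$ and $h_1,\dots,h_N>0$, and put $G_i(y)=G((x_i-y)/h_i)$. Then there are $w_i\ge0$ such that $F=\sum w_iG_i$ satisfies*

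$$F(x_j)\ge1\quad(1\le j\le N),\qquad F(y)\le A\gamma_d\quad(y\in R^d).$$

PROOF. By Brouwer's theorem there is a $w\in[0,1]^N$ with

$$w_j=\max\Big(0,\;1-\sum_{i\ne j}w_iG_i(x_j)\Big),\qquad1\le j\le N.$$

Since $G_j(x_j)=1$, this says that $F(x_j)\ge1$ for all $j$, with equality when $w_j>0$. From now on we discard the indices with $w_j=0$.

After a translation, it is enough to bound $F(0)$. If some $x_j=0$, then $F(0)=1$. Otherwise put

$$p_i=w_iG_i(0),\qquad\lambda_i=\frac{3|x_i|^2}{2h_i^2},\qquad\rho_{ij}=\frac{|x_j|}{|x_i|},\qquad c_{ij}=\frac{x_i\cdot x_j}{|x_i||x_j|}.$$

Then $F(0)=\sum p_i$, and the equations $F(x_j)=1$ become

$$\sum_ip_iH_{ij}=1,\qquad H_{ij}=\frac{G_i(x_j)}{G_i(0)}=\exp\big\{\tfrac23\lambda_i(\rho_{ij}c_{ij}-\tfrac12\rho_{ij}^2)\big\}. \tag{2.6}$$

Let $r_0=|x_{j_0}|$ be the smallest of the $|x_j|$. Call $i$ *remote* if $\lambda_ir_0/|x_i|\le d/8$. Since $\rho_{ij_0}\le1$, a remote $i$ has $H_{ij_0}\ge\exp(-\lambda_i\rho_{ij_0})\ge e^{-d/8}$. By (2.6) with $j=j_0$,

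$$\sum_{i\text{ remote}}p_i\le e^{d/8}\le\gamma_d. \tag{2.7}$$

Divide the other indices into cells $I(k,l)$, for integers $k,l\ge0$, according to

$$k\le\sqrt{\lambda_i}<k+1,\qquad(4/3)^l\le|x_i|/r_0<(4/3)^{l+1}.$$

Put $\Delta_k=|k-\sqrt d|$. An index of $I(k,l)$ is not remote, so a nonempty cell has

$$(4/3)^l<8(k+1)^2/d\le8(2+\Delta_k)^2.$$

Thus for each $k$ there are at most $14+4\Delta_k$ nonempty cells.

Fix a cell $I=I(k,l)$ and let $m=k^2$. Take $i,j\in I$ with $|x_j|\le|x_i|$, and abbreviate $\lambda=\lambda_i$, $\rho=\rho_{ij}$, $v=\frac23(1+c_{ij})$. Then $\frac34<\rho\le1$, $m\le\lambda$, and

$$H_{ij}=e^{\lambda\rho v}\exp\big\{-\tfrac23\lambda(\rho+\tfrac12\rho^2)\big\}.$$

We claim that

$$H_{ij}\ge e^{-4}v^m. \tag{2.8}$$

On $[\frac34,1]$ we have $\frac23(\rho+\frac12\rho^2)\le1+\log\rho$, because the right side minus the left is concave and is nonnegative at both endpoints. The second factor of $H_{ij}$ is therefore at least $e^{-\lambda}\rho^{-\lambda}\ge e^{-\lambda}\rho^{-m}$. If $m=0$, then $\lambda<1$ and (2.8) follows. If $m\ge1$, use $e^x\ge(ex/m)^m$ for $x\ge0$, and then $\log(\lambda/m)\ge1-m/\lambda$, to get

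$$H_{ij}\ge v^m(\lambda/m)^me^{m-\lambda}\ge v^m\exp\{-(\lambda-m)^2/\lambda\}.$$

Since $0\le\lambda-m=(\sqrt\lambda-k)(\sqrt\lambda+k)\le2\sqrt\lambda$, this proves (2.8).

Let $P_I=\sum_{i\in I}p_i$. Multiply (2.6) by $p_j$, sum over $j\in I$, and keep only the terms with $i\in I$ and $|x_j|\le|x_i|$. The right side of (2.8) is symmetric in $i$ and $j$, so Lemma 4(a) gives

$$P_I\ge\tfrac12e^{-4}\sum_{i,j\in I}p_ip_j\big[\tfrac23(1+c_{ij})\big]^m\ge\frac{P_I^2}{2e^4a_m}.$$

By Lemma 4(b), $P_I\le4e^4\gamma_d\,e^{-\Delta_k^2/12}$. Together with (2.7) this yields

$$F(0)\le\gamma_d\Big[1+4e^4\sum_{k\ge0}(14+4\Delta_k)\,e^{-\Delta_k^2/12}\Big].$$

Each interval $[q,q+1)$ contains $\Delta_k$ for at most two values of $k$. The series is therefore bounded independently of $d$. ∎

THEOREM 1. (a) *Every kernel satisfies $S(K)\ge\gamma_d$. If equality holds, then $K(x)=ce^{-x'Qx}$ almost everywhere, for some $c>0$ and some positive definite matrix $Q$.*

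(b) *If $K(x)=ce^{-x'Qx}$ with such $c$ and $Q$, then $S(K)=\gamma_d$.*

(c) *If $s>0$ and $K$ equals $G$ on $\{|x|\le\sqrt d+s\}$ and 0 elsewhere, then*

$$\gamma_d<S(K)\le\gamma_d/(1-e^{-s^2/2}).$$

*Thus, by Lemma 1, $\gamma_d$ is the least constant with which weights of the form* (1.2) *can satisfy* (1.1) *for all $n$ and all distributions.*

PROOF. (a) We use the sharp Young inequality of Beckner (1975) and Brascamp and Lieb (1976); see Lieb and Loss (2001), Theorem 4.2. For nonnegative, nonzero $f_1,f_2,f_3\in L_{3/2}(R^d)$ it states that

$$\iint f_1(x)f_2(x-z)f_3(z)\,dx\,dz\le\gamma_d^{-1}\|f_1\|_{3/2}\|f_2\|_{3/2}\|f_3\|_{3/2}.$$

Equality holds only if $f_i(x)=c_i\exp\{-(x-\xi_i)'Q(x-\xi_i)\}$ almost everywhere, with $Q$ positive definite and $\xi_1=\xi_2+\xi_3$.

We may assume $S(K)<\infty$. Apply Lemma 2 with $\nu(dx)=K(x)\,dx$, and then Young's inequality with $f_1=f_2=f_3=K$:

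$$\Big(\int K^{3/2}dx\Big)^2\le S(K)\,\mathcal E_K(\nu)\le\frac{S(K)}{\gamma_d}\Big(\int K^{3/2}dx\Big)^2.$$

Hence $S(K)\ge\gamma_d$. If $S(K)=\gamma_d$, there is equality in Young's inequality. Then $K$ is almost everywhere Gaussian, with a center $\xi$ satisfying $\xi=\xi+\xi$.

(b) By linear invariance we may take $K=G$. Completing squares gives the identities

$$G(x-z)=\Big(\frac2\pi\Big)^{d/2}\int e^{-|x-u|^2}e^{-|z-u|^2}du,\qquad G(x)^{1/2}=\Big(\frac4{3\pi}\Big)^{d/2}\int e^{-|x-u|^2}e^{-|u|^2/3}du.$$

For a finite measure $\nu$ put $\Phi(u)=\int e^{-|x-u|^2}\nu(dx)$. The first identity says that $\int\Phi^2du=(\pi/2)^{d/2}\mathcal E_G(\nu)$. The second, with the Cauchy–Schwarz inequality, gives

$$\begin{aligned}\Big(\int G^{1/2}d\nu\Big)^2&=\Big(\frac4{3\pi}\Big)^d\Big(\int\Phi(u)e^{-|u|^2/3}du\Big)^2\\&\le\Big(\frac4{3\pi}\Big)^d\Big(\frac{3\pi}2\Big)^{d/2}\Big(\frac\pi2\Big)^{d/2}\mathcal E_G(\nu)=\gamma_d\,\mathcal E_G(\nu).\end{aligned} \tag{2.9}$$

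By Lemma 2, $S(G)\le\gamma_d$, and (a) supplies the reverse inequality.

(c) The strict lower bound follows from (a). Let $R=\sqrt d+s$ and $\alpha=d/R^2<1$. Then

$$G(x)-K(x)\le e^{-(1-\alpha)R^2/2}\,e^{-\alpha|x|^2/2}.$$

The function $\alpha^{-d/2}G(x)-e^{-\alpha|x|^2/2}$ has a nonnegative Fourier transform, so it is positive semidefinite. Hence, for $\nu\ge0$,

$$\mathcal E_G(\nu)-\mathcal E_K(\nu)\le\alpha^{-d/2}e^{-(1-\alpha)R^2/2}\,\mathcal E_G(\nu).$$

The factor on the right is $(1+s/\sqrt d)^d\,e^{-s\sqrt d-s^2/2}\le e^{-s^2/2}$. Since $K\le G$, (2.9) now gives (2.3) for $K$ with $B=\gamma_d/(1-e^{-s^2/2})$. Lemma 2 completes the proof. ∎

REMARK. The supremum defining $S(G)$ is attained at the standard normal distribution, for which $G*\mu(x)=2^{-d/2}e^{-|x|^2/4}$. So the best kernel and a least favorable design for it are the same Gaussian. The lower bound is a property of kernel weights and not of all local averages: histogram weights satisfy (1.1) with $C_1=1$.

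THEOREM 2. *Let $K$ be any kernel and let $K_n^*$ satisfy* (2.1). *There is an $n_0$, depending only on $K$ and $\kappa$, with the following property. For every $n\ge n_0$ and every $b_n>0$ there is a distribution of $(\theta,X)$, with $\theta$ a $\{0,1\}$-valued function of $X$ and $E\theta>0$, such that*

$$P[\delta_n>\tfrac12]\ge\frac{\gamma_d}{50}\,E\theta.$$

*In particular, $E|\delta_n|^r\ge2^{-r}(\gamma_d/50)\,E|\theta|^r$ for every $r\ge1$.*

PROOF. Take $t$ and $\mu_0$ from Lemma 3, and let

$$D=\{x:\;K(x)>t,\;K*\mu_0(x)\le24t/\gamma_d\}.$$

By Markov's inequality $\mu_0(D)\ge\frac12$. Define $\varepsilon$ by $\varepsilon/(1-\varepsilon)=24/\gamma_d$, and construct $\mu$, $Z$, $Z_i$ and $X=b_nZ$ as in the proof of Lemma 1(b). Let $\theta$ be the indicator of $\{X=0\}$. Since $\mu_0$ has no atoms, $E\theta=\varepsilon$.

By (2.1),

$$\delta_n\ge\frac{K(Z)\,\#\{i\le n:Z_i=0\}}{\kappa+\sum_1^nK(Z-Z_j)}.$$

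The right side does not involve $b_n$. As in (2.2), it converges almost surely to

$$\frac{\varepsilon K(Z)}{\varepsilon K(Z)+(1-\varepsilon)K*\mu_0(Z)}.$$

This limit exceeds $\frac12$ when $Z\in D$, because there $\varepsilon K(Z)>\varepsilon t\ge(1-\varepsilon)K*\mu_0(Z)$. Also $\mu(D)\ge(1-\varepsilon)/2=\gamma_d\varepsilon/48$. Fatou's lemma now gives the result. ∎

THEOREM 3. *Let*

$$M_n=\sup_{b>0}\frac{\big|\sum_1^nG((X-X_i)/b)\,\theta_i\big|}{1+\sum_1^nG((X-X_i)/b)},$$

*and let $A$ be the absolute constant of Lemma 5. For all $d$, all $n$ and all distributions of $(\theta,X)$,*

$$P[M_n>t]\le A\gamma_d\,\frac{E|\theta|}t\qquad(t>0), \tag{2.10}$$

$$EM_n^r\le\frac{2^rr}{r-1}\,A\gamma_d\,E|\theta|^r\qquad(1<r<\infty). \tag{2.11}$$

*These bounds therefore hold for the Gaussian estimate with weights* (1.2) *however its bandwidth is chosen from $X$ and the data.*

PROOF. Put $(\theta_0,X_0)=(\theta,X)$, and for $0\le i\le n$ let

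$$M^{(i)}=\sup_{b>0}\frac{\sum_{j=0}^nG((X_i-X_j)/b)\,|\theta_j|}{\sum_{j=0}^nG((X_i-X_j)/b)}.$$

By continuity the suprema may be taken over rational $b$, so they are measurable. The $M^{(i)}$ have a common distribution, and $M_n\le M^{(0)}$.

Fix the sample, and let $I=\{i:M^{(i)}>t\}$. For $i\in I$ choose a bandwidth $h_i$ at which the ratio exceeds $t$. Apply Lemma 5 to the points $X_i$ and the widths $h_i$, $i\in I$. Then

$$\begin{aligned}\#I\le\sum_{j=0}^nF(X_j)&=\sum_{i\in I}w_i\sum_{j=0}^nG_i(X_j)\le\frac1t\sum_{i\in I}w_i\sum_{j=0}^nG_i(X_j)|\theta_j|\\&=\frac1t\sum_{j=0}^nF(X_j)|\theta_j|\le\frac{A\gamma_d}t\sum_{j=0}^n|\theta_j|.\end{aligned}$$

Taking expectations and dividing by $n+1$ proves (2.10).

Since the weights sum to at most 1, responses of absolute value at most $t/2$ contribute at most $t/2$ to $M_n$. Applying (2.10) to the remaining responses, we find

$$P[M_n>t]\le\frac{2A\gamma_d}t\,E\big[\,|\theta|\,I_{\{|\theta|>t/2\}}\big].$$

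Multiply by $rt^{r-1}$ and integrate over $t$ to obtain (2.11). ∎

REMARK. Theorem 2 shows that the order $\gamma_d$ in (2.10) and (2.11) cannot be improved, even with a single bandwidth and any other kernel. We have not determined the best value of $A$.

Theorem 3 also has a population form. For a probability measure $\mu$ and $f\in L_1(\mu)$ let

$$\mathcal M_\mu f(x)=\sup_{b>0}\frac{\int G((x-z)/b)\,|f(z)|\,\mu(dz)}{\int G((x-z)/b)\,\mu(dz)}.$$

With $\theta=|f(X)|$, the strong law for rational $b$ gives $\mathcal M_\mu f(X)\le\liminf M_n$ almost surely. By Fatou's lemma, (2.10) passes to $\mathcal M_\mu f$. Combining this with the example in the proof of Theorem 2, we get

$$\frac{\gamma_d}{96}\le\sup_\mu\|\mathcal M_\mu\|_{L_1(\mu)\to L_{1,\infty}(\mu)}\le A\gamma_d.$$

Finally, Theorem 3 extends with the same constants to any kernel $K(x)=\int G(x/b)\,\tau(db)$, where $\tau$ is a finite positive measure on $(0,\infty)$. Examples are $e^{-|x|}$ and $(1+|x|^2)^{-a}$ with $a>d/2$. The numerator and denominator of the estimate are then $\tau$-integrals of Gaussian numerators and denominators, so $|\delta_n|\le M_n$ for every bandwidth. If $K(0)=1$, replacing the denominator in (1.2) by $\max(1,\sum K_{nj})$ at most doubles each weight. The upper bounds in Lemma 1(a) and Theorem 3 thus also hold for the weights of Spiegelman and Sacks, at the cost of a factor 2 in (1.1) and (2.10) and $2^r$ in (2.11).
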